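# SHARP EXPONENTS FOR THE WEIGHTED APPROXIMATION TO THE UNIFORM EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

Mason (2001) proved an exponential inequality, with an unspecified rate, for the weighted distance between the uniform empirical process and a Brownian bridge. We show that the Komlós–Major–Tusnády construction admits every rate below 2, with a polynomial prefactor, and that no coupling admits a rate above 2. We then construct one coupling that satisfies a stronger inequality, with an explicit nonlinear exponent, for all of Mason's weights, cut-off points and levels. When this exponent tends to infinity and is $o(n)$, no coupling improves it to first order, provided that the level is high enough or the supremum includes the initial segment. At the remaining large deviation levels we find the best rate among couplings allowed to depend on the parameters.

AMS subject classifications: 60F17, 60F10, 60E15.
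Keywords and phrases: KMT, weighted approximation, Tusnády's inequality, large deviations.

## 1 Introduction and main results

Let $G_n$ be the empirical distribution function of $n$ independent uniform $(0,1)$ variables, and let $\alpha_n(t)=\sqrt n\{G_n(t)-t\}$. A *coupling* is a joint law of the sample and a Brownian bridge $B_n$. Put

$$D_n=\sqrt n(\alpha_n-B_n),\qquad S_n(d)=\sup\{|D_n(t)|:0\le t\le1,\ nt\le d\}.$$

Refining the theorem of Komlós, Major and Tusnády [KMT] (1975), Mason and van Zwet (1987) obtained a coupling and constants $a,b,c>0$ with

$$P\{S_n(d)\ge a\log d+x\}\le be^{-cx},\qquad 1\le d\le n,\ x\in\mathbb R. \tag{1}$$

The *mirror image* of (1), in which $D_n(t)$ is replaced by $D_n(1-t)$, also holds. For $d=n$, Bretagnolle and Massart (1989) gave the values $a=12$, $b=2$, $c=1/6$. Numerical constants for the local inequality are due to Rio (1994).

For $0\le\nu<1/2$ write $\gamma=1/2-\nu$ and

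$$\Delta^{(1)}_{n,\nu}(d)=\sup_{d\le nt\le n}\frac{|D_n(t)|}{(nt)^\gamma},\qquad \Delta_{n,\nu}(d)=\sup_{d\le nt\le n-d}\frac{|D_n(t)|}{(nt(1-t))^\gamma}.$$

Theorem 1.2 of Mason (2001) states that

$$P\{\Delta^{(1)}_{n,\nu}(d)\ge x\}\le A_\nu\exp(C_\nu d^\gamma)\exp(-cd^\gamma x/2), \tag{2}$$

together with its mirror image and a similar bound for $\Delta_{n,\nu}(d)$. We ask how large the exponent in (2) can be made. Our upper bounds apply to the larger statistic

$$\Delta^*_{n,\nu}(d)=\sup_{0\le t\le1}\frac{|D_n(t)|}{(nt\vee d)^\gamma}\ \ge\ \Delta^{(1)}_{n,\nu}(d).$$

The first result concerns the classical dyadic construction, which is recalled in Section 3.1.

**Theorem 1.1** *Let $0<c<2$ and*

$$a>a(c):=\frac{1+c^{-1}\log\{1+(1-c/2)^{-1/2}\}}{\log2}.$$

*For the KMT coupling, (1) holds with some $b=b(a,c)$. Moreover, with $C=C(a,c,\nu)$, for all $x\ge0$,*

$$P\{\Delta^*_{n,\nu}(d)\ge x\}\le Cd^{ac}\exp(-cd^\gamma x),\qquad 1\le d\le n, \tag{3}$$

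$$P\{\Delta_{n,\nu}(d)\ge x\}\le Cd^{ac}\exp\big(-c\{d(1-d/n)\}^\gamma x\big),\qquad 1\le d\le n/2. \tag{4}$$

*The mirror images hold as well.*

The best exponent turns out not to be linear in $x$. Let $H(x)=x\log x-x+1$ for $x\ge0$, and write $\{x:H(x)\le r\}=[x_-(r),x_+(r)]$. Set

$$\psi_+(r)=x_+(r)-1-\sqrt{2r},\qquad \psi_-(r)=\begin{cases}r/2,&0\le r\le2,\\ \sqrt{2r}-1,&r\ge2,\end{cases} \tag{5}$$

and let $R$ be the inverse of the increasing function $\psi=\psi_+\vee\psi_-$. We shall see that $R(\rho)\ge2\rho$ and

$$R(\rho)=2\rho\ \text{ on }[0,1],\qquad R(\rho)=\tfrac12(1+\rho)^2\ \text{ on }[1,2+\sqrt3],\qquad R(\rho)\sim\rho\log\rho\ \text{ as }\rho\to\infty. \tag{6}$$

Finally put

$$R_\nu(d,x)=\inf_{s\ge d}\,sR(xs^{\gamma-1})\ \ge\ 2d^\gamma x. \tag{7}$$

The following is our main result.

**Theorem 1.2** *For each $n$ there is one coupling with the following property. For every $\varepsilon\in(0,1)$ and $0\le\nu<1/2$ there is $C=C(\varepsilon,\nu)$ such that, for all $1\le d\le n$ and $x,y\ge0$,*

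$$P\{S_n(d)\ge y\}\le Cd^C\exp\{-(1-\varepsilon)\,dR(y/d)\}, \tag{8}$$

$$P\{\Delta^*_{n,\nu}(d)\ge x\}\le Cd^C\exp\{-(1-\varepsilon)R_\nu(d,x)\}. \tag{9}$$

*The mirror images hold as well, and for $d\le n/2$,*

$$P\{\Delta_{n,\nu}(d)\ge x\}\le Cd^C\exp\Big\{-(1-\varepsilon)\inf_{d\le s\le n/2}sR\big(xs^{\gamma-1}(1-s/n)^\gamma\big)\Big\}. \tag{10}$$

The exponents in (8) and (9) cannot be increased, even by a coupling designed for a single choice of the parameters.

**Theorem 1.3** *Take arbitrary couplings, and let $d\in[1,n]$, $x$ and $y$ depend on $n$.*

*(i) If $E_n=dR(y/d)\to\infty$ and $E_n/n\to0$, then $P\{S_n(d)\ge y\}\ge e^{-(1+o(1))E_n}$.*

*(ii) If $E_n=R_\nu(d,x)\to\infty$ and $E_n/n\to0$, then $P\{\Delta^*_{n,\nu}(d)\ge x\}\ge e^{-(1+o(1))E_n}$. If also $x\ge d^{1-\gamma}$, the same holds for $\Delta^{(1)}_{n,\nu}(d)$.*

At $x=d^{1-\gamma}$ we have $R_\nu(d,x)=2d=2d^\gamma x$. Hence no coupling satisfies (3) with $c>2$, even for $\Delta^{(1)}_{n,\nu}(d)$ and with the prefactor of (2).

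Below this level, leaving out the initial segment permits a better rate. Let $\psi_0(r)=\sqrt{2r}-1+x_-(r)$. For $0<\rho<1$ let $R_0(\rho)\in(0,2)$ be the solution $r$ of $\psi_0(r)=\rho$. The ratio $R_0(\rho)/\rho$ decreases from 3 to 2.

**Theorem 1.4** *Fix $\nu$ and $\rho>0$, and let $d\to\infty$ with $d/n\to0$. With the infimum taken over all couplings,*

$$-\frac1d\log\inf P\{\Delta^{(1)}_{n,\nu}(d)\ge\rho d^{1-\gamma}\}\longrightarrow\begin{cases}R_0(\rho),&\rho<1,\\ R_\nu(1,\rho),&\rho\ge1.\end{cases} \tag{11}$$

**Remark 1.1** Couplings for different $n$ can be realized on one space with a single uniform sequence. It suffices to draw the bridges conditionally independently given that sequence.

**Remark 1.2** We do not determine the best power of $d$ in the prefactor, or the best exponent when it is of order $n$ or larger. Nor do we determine the best rate for $\Delta^{(1)}_{n,\nu}(d)$ when $x=o(d^{1-\gamma})$.

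**Remark 1.3** Theorem 1.1 comes from reading Tusnády's inequality on the square root scale. That scale is familiar from the asymptotic equivalence of experiments; see Nussbaum (1996) and Brown, Carter, Low and Zhang (2004). Our lower bounds compare one-dimensional marginals and use the fact that counts are nonnegative. The latter obstruction is not new: the preprint arXiv:2612.19842 uses it to bound the coefficient of $\log n$ from below. The matching argument behind Theorem 1.2 is in the spirit of the Schröder–Bernstein theorem, and rests on Strassen's theorem and Gaussian isoperimetry.

## 2 Two examples

### 2.1 A KMT inequality with small constants

For $d=n$ the method of Theorem 1.1 gives numerical values, to be compared with those of Bretagnolle and Massart quoted above.

**Proposition 2.1.** *For the KMT coupling, all $n\ge1$ and all $x\ge0$,*

$$P\Big\{\sup_{0\le t\le1}|D_n(t)|\ge\tfrac52\log n+8+x\Big\}\le e^{-3x/2}. \tag{12}$$

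### 2.2 Integrability of the weighted error

Proposition 2.2 of Mason (2001) provides an exponential moment for $\Delta_n:=\Delta^{(1)}_{n,\nu}(1)$. Theorems 1.2 and 1.3 locate the threshold of integrability.

**Proposition 2.2.** *The quantity*

$$\sup_{n\ge2}\mathbb E\exp\{\lambda\Delta_n\log(1+\Delta_n)\}$$

*is finite for the couplings of Theorem 1.2 when $\lambda<1$. It is infinite for every sequence of couplings when $\lambda>1$.*

## 3 Proofs of Theorems 1.1–1.4

### 3.1 The dyadic construction

A dyadic interval $I=(l,r]\subset(0,1]$ has left half $I'$, right half $I''$ and expected count $A_I=n|I|$. We write $F(I)=F(r)-F(l)$ for increments. Let $\Lambda_I$ be the tent function of height one on $I$. For an array $z=(z_I)$ put

$$B^z=\tfrac12\sum_I|I|^{1/2}z_I\Lambda_I,\qquad X^z(t)=nt+\sqrt nB^z(t),\qquad V_I=|I|^{-1/2}B^z(I).$$

Then $V_{(0,1]}=0$, $V_{I'}=(V_I+z_I)/\sqrt2$ and $V_{I''}=(V_I-z_I)/\sqrt2$.

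Let $B_I^z$ be the same series formed from the subintervals of $I$, after rescaling $I$ to $(0,1]$. By the Cauchy–Schwarz inequality, coordinates of Euclidean norm $v$ contribute at most $v/2$ to $B_I^z$. If they are indexed by subintervals of $I$, they therefore contribute at most $v\sqrt{A_I}/2$ to $X^z$ on $I$, and nothing outside $I$.

Let $\Phi$ be the standard normal distribution function, and let $q(M,\zeta)$ be the $\Phi(\zeta)$-quantile of the binomial $(M,1/2)$ law. Define

$$N^z((0,1])=n,\qquad N^z(I')=q(N^z(I),z_I),\qquad N^z(I'')=N^z(I)-N^z(I').$$

If $Z$ is an array of independent standard normal variables, then $B^Z$ is a Brownian bridge and $N^Z$ extends to a process distributed as $nG_n$. This is the KMT coupling, and for it $D_n=N^Z-X^Z$. We drop the superscript when no confusion can arise.

We use Tusnády's inequality, proved by Bretagnolle and Massart (1989); see also Carter and Pollard (2004).

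**Fact 3.1.** *For all integers $M\ge0$ and real $\zeta$,*

$$|q(M,\zeta)-M/2|\le1+\sqrt M|\zeta|/2,\qquad |q(M,\zeta)-M/2-\sqrt M\zeta/2|\le1+\zeta^2/8.$$

It has the following multinomial version.

**Lemma 3.1.** *Let the partition $\mathcal P$ arise from $(0,1]$ by $m$ bisections, and put $y_I=(\sqrt{A_I}+V_I/2)_+^2$. Then*

$$\sum_{I\in\mathcal P}(N(I)-y_I)_+\le m. \tag{13}$$

*Consequently, for every union $F$ of members of $\mathcal P$ and every partition point $t$,*

$$N(F)-X(F)\le m+\tfrac14\sum_{I\in\mathcal P,\,I\subset F}V_I^2, \tag{14}$$

$$|N(t)-X(t)|\le m+\tfrac14\sum_{I\text{ bisected}}z_I^2. \tag{15}$$

**Proof.** The second inequality of Fact 3.1 and the monotonicity of $q$ in $\zeta$ give

$$q(M,\zeta)\le1+\tfrac12(\sqrt M+\zeta/2)_+^2,\qquad M-q(M,\zeta)\le1+\tfrac12(\sqrt M-\zeta/2)_+^2.$$

By the stochastic ordering of binomial laws, both left sides are nondecreasing in $M$.

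Let $r_I=(N(I)-\lfloor y_I\rfloor)_+$, which vanishes at the root. For (13) it suffices to prove $r_{I'}+r_{I''}\le r_I+1$. This is clear if $y_I=0$.

If $y_I>0$, then $y_{I'}$ and $y_{I''}$ equal $\frac12(\sqrt{y_I}\pm z_I/2)_+^2$, and their sum is at least $y_I$ by convexity. First split only $M=N(I)-r_I\le y_I$ points. The halves receive at most $\lfloor y_{I'}\rfloor+1$ and $\lfloor y_{I''}\rfloor+1$ points. These bounds cannot both be attained, because their sum exceeds $M$. Restoring the other $r_I$ points raises the total excess by at most $r_I$. This proves (13).

Since $y_I\le(\sqrt{A_I}+V_I/2)^2=X(I)+V_I^2/4$, we obtain (14). For (15), apply (14) to $(0,t]$ and $(t,1]$, and use $V_{I'}^2+V_{I''}^2=V_I^2+z_I^2$. □

Let $I_h=(0,2^{-h}]$. Define $W_0=0$ and $W_{h+1}=(W_h+2+|z_{I_h}|)/\sqrt2$.

**Lemma 3.2.** *For all $h\ge0$,*

$$\big|\sqrt{N(I_h)}-\sqrt{A_{I_h}}\big|\le W_h,\qquad |N(I_h)-X(I_h)|\le W_h^2.$$

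**Proof.** Fact 3.1 gives $|\sqrt{2q(M,\zeta)}-\sqrt M|\le2+|\zeta|$, and the first bound follows by induction. For the second, with $\zeta=z_{I_h}$, the error at level $h+1$ is at most

$$\tfrac12W_h^2+\tfrac12W_h|\zeta|+1+\zeta^2/8\le W_{h+1}^2.\qquad\square$$

For $I=I_h$, $M=N(I)$ and $t=u2^{-h}$ with $0\le u\le1$, we have

$$N(t)-X(t)=\big[N(t)-Mu-\sqrt MB_I(u)\big]+u\big[M-X(I)\big]+\big(\sqrt M-\sqrt{A_I}\big)B_I(u). \tag{16}$$

The first bracket is the error of the construction with $M$ points, so Lemma 3.1 applies to it. Lemma 3.2 controls the other two terms. The same statements hold at the right end of the unit interval.

### 3.2 Proof of Theorem 1.1

Let $t=j2^{-J}\in(0,1)$. Bisect the at most $J$ dyadic intervals that contain $t$ in their interior. Then $(0,t]$ is a union of $k$ members of the partition, where $k$ is the number of ones in the binary expansion of $j$.

The covariance matrix of $(V_I)_{I\in\mathcal P}$ is dominated by the identity. Thus (14) gives $\mathbb Ee^{cD_n(t)}\le e^{cJ}(1-c/2)^{-k/2}$. Treat $-D_n(t)$ by means of $(t,1]$ and sum over $j$. For every sample size we obtain

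$$\mathbb E\exp\Big(c\max_j|D_n(j2^{-J})|\Big)\le2e^{cJ}\{1+(1-c/2)^{-1/2}\}^J=2\cdot2^{ca(c)J}. \tag{17}$$

To localize this bound, choose $c'\in(c,2)$ and then $\lambda$ large, so that $a(c')+1/\lambda\le a$ and $c/c'+2c/\lambda\le1$. Let $\theta\le1/4$ be small. Take $J=\lceil\log_2n\rceil$. Let $h$ be the largest nonnegative integer with $2^{-h}\ge d/(\theta n)$, or $h=0$ if there is none. Then $2^{J-h}\le4d/\theta$.

By (16) and the monotonicity of $N$, we have $S_n(d)\le Y_1+Y_2+Y_3$, where

- $Y_1$ is the largest modulus of the first bracket in (16) at multiples of $2^{-J}$;
- $Y_2=2\theta W_h^2+W_h\sup_{u\le2\theta}|B_{I_h}(u)|$;
- $Y_3$ is the largest oscillation of $X$ on the at most $3d$ dyadic intervals of length $2^{-J}$ that meet $[0,d/n]$.

Conditioning on $N(I_h)$ and using (17), we get $\mathbb Ee^{c'Y_1}\le2(4d/\theta)^{c'a(c')}$. The subgaussian norm of $W_h$ is bounded uniformly in $h$, and that of $\sup_{u\le2\theta}|B_{I_h}(u)|$ is $O(\sqrt\theta)$. Hence $\mathbb Ee^{\lambda Y_2}\le2$ for small $\theta$. Since $n2^{-J}\le1$, we also have $\mathbb Ee^{\lambda Y_3}\le C_\lambda d$. Hölder's inequality now yields $\mathbb Ee^{cS_n(d)}\le bd^{ac}$. This proves (1), which then also holds for $d>n$.

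For (3) we may assume $y=d^\gamma x\ge1$. The event in question implies $S_n(2^{j+1}d)\ge2^{j\gamma}y$ for some $j\ge0$. Its probability is thus at most

$$bd^{ac}e^{-cy}\sum_{j\ge0}2^{(j+1)ac}e^{-c(2^{j\gamma}-1)}.$$

For (4) put $d_*=d(1-d/n)$ and use the blocks $2^jd_*\le nt(1-t)\le2^{j+1}d_*$. On the $j$th block $n(t\wedge(1-t))\le2^{j+2}d$, so the same summation applies. □

### 3.3 Comparing Gaussian and multinomial deviations

For $x=e^w$, Jensen's inequality gives

$$2H(x)=w^2\int_0^12\tau e^{\tau w}\,d\tau\ge w^2e^{2w/3}. \tag{18}$$

Both branches of $H^{-1}$ satisfy $x'=1/\log x$ and $x''=-1/(x\log^3x)$. Hence (18) shows that $\psi_+$ is increasing and concave, and that $\psi_0$ is convex on $[0,1]$.

Also $x_\pm(r)=1\pm\sqrt{2r}+r/3+o(r)$ as $r\to0$, and $x_+(r)\sim r/\log r$ as $r\to\infty$. It follows that $\psi_+(r)\le r/3$, and then that (6) holds. Since $\psi_0(r)=\sqrt{2r}-1$ for $r\ge1$, the ratio $\psi_0(r)/r$ increases from $1/3$ to $1/2$ on $(0,2]$ and never exceeds $1/2$.

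Put $\Psi(s,E)=s\psi(E/s)$, with $\Psi(0,E)=0$. This function is nondecreasing in both variables and $\frac12$-Lipschitz in $E$. For $0<\lambda\le1$,

$$\Psi(s,E)\le E/2,\qquad \Psi(s/\lambda,E)\le\Psi(s,E)/\lambda,\qquad \Psi(s,\lambda E)\le\sqrt\lambda\,\Psi(s,E). \tag{19}$$

The last inequality holds because $\psi_\pm(r)/\sqrt r$ is nondecreasing; for $\psi_+$, note that $H(x)/(x-1)^2$ decreases. Equivalently, $R(\lambda\rho)\ge\lambda^2R(\rho)$.

Divide $[0,M]$ into consecutive cells of lengths $a_i>0$. For a vector $f=(f_i)$ and a division point $s$, let $f(s)$ be the sum of the $f_i$ over the cells in $[0,s]$. Define the costs

$$\mathcal G(g)=\sum_i\frac{(g_i-a_i)^2}{2a_i},\qquad \mathcal H(f)=\sum_ia_iH(f_i/a_i)\quad(f\ge0).$$

**Lemma 3.3.** *Consider vectors with sum $M$.*

*(a) For each $g$, with $E=\mathcal G(g)$, there is $f\ge0$ such that $\mathcal H(f)\le E$ and, at every division point,*

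$$|f(s)-g(s)|\le\Psi(s\wedge(M-s),E).$$

*(b) For each $f\ge0$, with $E=\mathcal H(f)$, there is $g$ such that $\mathcal G(g)\le E$ and the same bound holds. In this case also $|f(s)-g(s)|\le E/3$.*

**Proof.** First note that for $E=E_1+E_2$ with $E_1,E_2\ge0$,

$$\min\{E_1/2,\sqrt{2sE_2}\}\le s\psi_-(E/s). \tag{20}$$

This is clear if $E\le2s$. Otherwise let $v=\sqrt{2s/E}<1$, so that the right side is $E(v-v^2/2)$. If $E_2\le(1-v/2)^2E$, the second entry of the minimum is at most this quantity. If not, the first entry is at most $E(v/2-v^2/8)$, which is smaller.

(a) Let $E_1$ and $E_2$ be the contributions to $\mathcal G(g)$ of the cells with $g_i<a_i$ and $g_i\ge a_i$, respectively. If $g_i=a_i(1-v_i)$ with $v_i>0$, raise it to $f_i=a_i(1-v_i/2)_+^2$. Differentiation shows that $H(x)\le2(1-\sqrt x)^2$ on $[0,1]$, so $H(f_i/a_i)\le v_i^2/2$.

The amount added to this cell is $a_i\psi_-(v_i^2/2)$. By concavity, at most $s\psi_-(E/s)$ is added in $[0,s]$, and at most $E_1/2$ is added in all.

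The raised entries remain at most $a_i$. We can therefore restore the sum $M$ by lowering the other entries while keeping them at least $a_i$. As $H(x)\le(x-1)^2/2$ for $x\ge1$, we get $\mathcal H(f)\le E$.

By the Cauchy–Schwarz inequality, the amount removed in $[0,s]$ is at most the left side of (20). Thus $f(s)-g(s)$ is a difference of two numbers in $[0,\Psi(s,E)]$. The same reasoning applies to $[s,M]$.

(b) Lower each $f_i>a_i$ to $g_i=a_i(1+\sqrt{2r_i})$, where $r_i=H(f_i/a_i)$. This preserves the cost of the cell and removes $a_i\psi_+(r_i)$. If these cells have total cost $E_1$, then at most $s\psi_+(E/s)$ is removed in $[0,s]$, and at most $E_1/3$ in all.

Restore the sum by raising the other entries, keeping them at most $a_i$. Since $(1-x)^2/2\le H(x)$ on $[0,1]$, we conclude as in (a). □

### 3.4 The new coupling

We couple two standard normal arrays $Z$ and $Z'$, and take $nG_n=N^{Z'}$ and $B_n=B^Z$. The two maps in Lemma 3.3 are not inverse to each other. We use each of them to match rare configurations on one side with slightly less rare configurations on the other. The imbalance that remains is removed by very small displacements.

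In this subsection all constants are absolute, $k_0$ is a large integer, and $k_1=n^2\vee k_0$.

For $I=(l,r]$ let $\delta_I=n\min(r,1-l)$, and call $I$ *coarse* if $A_I\ge\delta_I^{2/3}$. The parent of a coarse interval is coarse, and coarse intervals have $A_I\ge1$. Bisecting all of them produces a finite partition into *cells*, whose endpoints form the *grid*. The values of $N^z$ and $X^z$ on the grid depend only on the coarse coordinates. All other coordinates will be common to $Z$ and $Z'$ and independent of the coarse ones. So we work in a finite-dimensional space, with standard Gaussian measure $\Gamma$.

The *end intervals of level $h$* are $I_h$ and $(1-2^{-h},1]$; they coincide if $h=0$. Let $T_h$ be the closure of their union. For $k_0\le k\le k_1$, let $h_k$ be the least $h\ge0$ with $n2^{-h}\le k^{6/5}$. Let $\mathcal I_k$ consist of the coarse intervals contained in an end interval of level $h_k$. These sets increase with $k$, and $\mathcal I_{k_1}$ contains every coarse interval.

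Cells in $T_{h_k}$ have $1/2\le A_I\le k^{4/5}$. At most $2\min(A^{3/2},k^{6/5})/A$ members of $\mathcal I_k$ have $A_I=A$, so $|\mathcal I_k|=O(k^{2/5})$. Put

$$\mathcal E_k(z)=\tfrac12\sum_{I\in\mathcal I_k}z_I^2,\qquad \mathcal C_k=\{z:\mathcal E_j(z)<j\text{ for all }k\le j\le k_1\}.$$

Markov's inequality for $\exp\{(1-1/k)\mathcal E_k\}$ gives

$$\Gamma\{\mathcal E_k\ge k\}\le e^{1-k}k^{|\mathcal I_k|/2}\le e^{-k+\sqrt k/2}. \tag{21}$$

Call a level $h$ *eligible for $k$* if $h\ge h_k$ and either $h=0$ or $n2^{-h}\ge k^{11/10}$.

**Lemma 3.4.** *If $k_0\le k<k_1$ and $z\in\mathcal C_{k+1}$, there is an eligible $h$ at which $W_h$ and its mirror image are both $O(\sqrt{k/\log k})$.*

**Proof.** If $h_k=0$, take $h=0$. Otherwise the number of eligible levels is at least a constant times $\log k$.

For $j<h_k$, the interval $I_j$ belongs to $\mathcal I_{k'}$, where $k'=\lceil A_{I_j}^{5/6}\rceil\in(k,k_1]$. Hence

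$$|z_{I_j}|\le2\sqrt k\,2^{5(h_k-j)/12}.$$

Since $5/12<1/2$, this gives $W_{h_k}=O(\sqrt k)$. The sum of $z_{I_h}^2$ over eligible $h$ is at most $2(k+1)$. The recursion for $W_h$ and Young's convolution inequality then give $\sum W_h^2=O(k)$ over these levels. Add the corresponding sum for the right end, and choose the level with the smallest term. □

Call $(z,z')$ *$k$-admissible* if $z$ and $z'$ agree outside $\mathcal I_k$ and, for some eligible $h$,

**(A1)** $\ |N^{z'}(t)-X^z(t)|\le\Psi\big(n(t\wedge(1-t)),k\big)+C_0k/\sqrt{\log k}\ $ at all grid points of $T_h$;

**(A2)** $\ |X^{z'}(t)-X^z(t)|\le C_0k/\sqrt{\log k}\ $ for all $t\notin T_h$.

Here $C_0$ is a sufficiently large constant. A *$k$-fibre* is obtained by fixing the coordinates outside $\mathcal I_k$. It carries the standard Gaussian measure of $\mathbb R^{\mathcal I_k}$.

**Lemma 3.5.** *Let $k_0\le k<k_1$ and $w\in\mathcal C_{k+1}\setminus\mathcal C_k$. In the $k$-fibre of $w$, each of the sets*

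$$\{z'\in\mathcal C_k:(w,z')\text{ is }k\text{-admissible}\},\qquad \{z\in\mathcal C_k:(z,w)\text{ is }k\text{-admissible}\}$$

*has Gaussian measure at least $e^{-k+\sqrt k}$.*

**Proof.** We have $k\le\mathcal E_k(w)<k+1$. In this fibre $\mathcal C_{k+1}$ is a centred ball containing $w$, so $\mathcal C_k$ is the ball $\{\mathcal E_k<k\}$. Write $\ell=k^{2/5}\log k$. By (21), it suffices to find sets of admissible partners of measure at least $\exp\{-k+2\sqrt k-O(\ell)\}$.

Choose $h$ for $w$ by Lemma 3.4. Call a coordinate in $\mathcal I_k$ *inner* if its interval lies in an end interval of level $h$, and *middle* otherwise. We shall change the middle coordinates by at most 3 in Euclidean norm, which changes $W_h$ by at most 3. By Lemma 3.2, the count $M$ of an end interval $I$ then satisfies

$$M/A_I=1+O(k^{-1/20}).$$

This count does not depend on the inner coordinates.

Rescale $I$ to $[0,M]$. Its cells then have lengths between $1/4$ and $2k^{4/5}$. The inner coordinates in $I$ correspond bijectively to the vectors $g$ of increments of $Mu+\sqrt MB_I(u)$, and half their sum of squares equals $\mathcal G(g)$. We also use that a unit ball centred at $v$, in dimension at most $|\mathcal I_k|$, has Gaussian measure at least $\exp\{-|v|^2/2-O(\ell)\}$.

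*Partners of $z=w$.* Let $z^*$ be $w$ with its coordinates in $\mathcal I_k$ multiplied by $1-k^{-1/2}$. Then $|z-z^*|\le2$ and $\mathcal E_k(z^*)\le k-2\sqrt k+2$. Choose the middle coordinates of $z'$ within distance 1 of those of $z^*$. This fixes the count $M$ of each end interval.

In each end interval, apply Lemma 3.3(a) to the vector $g$ given by $z^*$. Round the partial sums of the resulting $f$ down to integers, which changes $\mathcal H(f)$ by $O(\ell)$. Require the inner coordinates of $z'$ to produce these counts.

An integer vector $f$ on $p$ cells has multinomial probability at least $(M+1)^{-p}e^{-\mathcal H(f)}$. So this requirement has conditional probability at least $\exp\{-\mathcal G(g)-O(\ell)\}$. Altogether, the chosen points $z'$ have measure at least $\exp\{-\mathcal E_k(z^*)-O(\ell)\}$.

*Partners of $z'=w$.* Let $f$ be the vector of cell counts of $N^w$ in an end interval. Consider a bisection of an interval $J$ holding $m\ge1$ points, with outcome $j=q(m,w_J)$. The definition of $q$ and Chernoff's bound give

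$$1-\Phi(|w_J|)\le\exp\big\{-\tfrac m2\big[H(2j/m)+H(2-2j/m)\big]\big\}.$$

By the chain rule for relative entropy, the exponents on the right add up to $-\mathcal H(f)$. Hence $\mathcal H(f)\le\frac12\sum w_J^2+O(\ell)$, where the sum runs over the inner coordinates of this end interval.

Replace these coordinates by those of the vector $g$ from Lemma 3.3(b). Doing so in each end interval gives a point $z^*$ with $\mathcal E_k(z^*)\le k+O(\ell)$. Multiply its coordinates in $\mathcal I_k$ by $1-k^{-1/2}$, and let $z$ range over the unit ball of the fibre about the resulting point. This ball has the required measure, and on it $|z-z^*|\le3$.

*Admissibility.* In both cases the middle coordinates of $z$ and $z'$ differ by at most 3 in norm. This gives (A2), with the bound $O(k^{3/5})$.

For a grid point $t=u2^{-h}$ of $I=I_h$, with $M=N^{z'}(I)$, write $N^{z'}(t)-X^z(t)$ as

$$\big[N^{z'}(t)-Mu-\sqrt MB_I^{z^*}(u)\big]+u\big[M-X^z(I)\big]+\big[\sqrt MB_I^{z^*}(u)-\sqrt{A_I}B_I^z(u)\big].$$

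By construction, the first term has modulus at most $\Psi(M(u\wedge(1-u)),k)+O(\ell)$. By (19), replacing $M$ by $A_I$ in this bound costs $O(k^{19/20})$. By Lemma 3.2, the other two terms are

$$O(W_h^2+W_h\sqrt k+k^{3/5})=O(k/\sqrt{\log k}).$$

The right end is treated in the same way, and (A1) follows. □

We need two more known results. The first is the isoperimetric inequality of Bakry and Ledoux (1996); see also Bobkov (2002). The second is due to Strassen (1965).

**Fact 3.2.** *Let $\Gamma_0$ be a standard Gaussian measure conditioned on a ball, and let $F^r$ be the closed $r$-neighbourhood of a Borel set $F$. Then $\Gamma_0(F^r)\ge\Phi(\Phi^{-1}(\Gamma_0(F))+r)$.*

**Fact 3.3.** *Let $\mu,\mu'$ be finite measures of equal mass on a Euclidean space, and let $\mathcal R$ be a closed relation. If $\mu(F)\le\mu'(\mathcal R(F))$ for all closed $F$, then some measure on $\mathcal R$ has marginals $\mu$ and $\mu'$.*

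**Proposition 3.1.** *There are standard normal arrays $Z,Z'$, an array $\tilde Z$ and a random integer $\kappa\in\{0\}\cup[k_0,k_1]$ such that:*

*(a) $\sup_t|X^Z(t)-X^{\tilde Z}(t)|\le1$;*

*(b) if $\kappa=0$, then $\tilde Z=Z'\in\mathcal C_{k_0}$;*

*(c) if $\kappa=k\in[k_0,k_1)$, then $(\tilde Z,Z')$ is $k$-admissible and $Z'\in\mathcal C_{k+1}$;*

*(d) $P\{\kappa=k\}\le2e^{-k+\sqrt k/2}$ for $k\ge k_0$.*

**Proof.** We match two copies of $\Gamma$ in stages $k=k_1,k_1-1,\dots,k_0$. Mass of the first copy may be moved along the way. Mass of the second copy is never moved. Put $\eta_k=e^{-\sqrt k/2}$.

At stage $k_1$, match the complement of $\mathcal C_{k_1}$ with itself by the identity. Suppose that before stage $k<k_1$ the unmatched parts of both copies equal $\varphi\Gamma$, where $\varphi$ vanishes off $\mathcal C_{k+1}$ and

$$1-\sum_{j>k}\eta_j\le\varphi\le1\quad\text{on }\mathcal C_{k+1}.$$

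Match the mass of the first copy at each $w\in\mathcal C_{k+1}\setminus\mathcal C_k$ with mass of the second copy, distributed according to the Gaussian measure conditioned on the first set in Lemma 3.5. By that lemma and (21), the mass taken from the second copy has density $\varphi_2\le\eta_k$. In the same way, match the mass of the second copy on $\mathcal C_{k+1}\setminus\mathcal C_k$, using the second set in Lemma 3.5. This takes mass of density $\varphi_1\le\eta_k$ from the first copy.

The remainders have densities $\varphi-\varphi_1$ and $\varphi-\varphi_2$ on $\mathcal C_k$. Both densities are at least $1/2$, and the remainders have equal mass in every $k$-fibre.

Fix a fibre in which they differ, and let $\Gamma_0$ be its Gaussian measure conditioned on the ball $\{\mathcal E_k<k\}$. For closed $F$ let $m=\min\{\Gamma_0(F),1-\Gamma_0(F)\}$. Since $(\Phi^{-1})'(u)\le\sqrt{\pi/2}/(u\wedge(1-u))$, Fact 3.2 gives $\Gamma_0(F^{6\eta_k}\setminus F)\ge2\eta_km$. Consequently

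$$\int_F(\varphi-\varphi_1)\,d\Gamma_0\le\int_F(\varphi-\varphi_2)\,d\Gamma_0+\eta_km\le\int_{F^{6\eta_k}}(\varphi-\varphi_2)\,d\Gamma_0.$$

Integrate over the fibres and apply Fact 3.3. The first remainder can thus be moved onto the second by displacements of norm at most $6\eta_k$ within $k$-fibres. The induction hypothesis now holds with $(\varphi-\varphi_2)1_{\mathcal C_k}$.

After stage $k_0$, match what is left by the identity, and call this stage 0. Compose the kernels of the successive stages. Let $Z$ be the original position in the first copy, $\tilde Z$ its position when matched, $Z'$ its partner, and $\kappa$ the stage of the match.

Properties (b) and (c) hold by construction, and (d) follows from (21). The displacements change $X$ by at most $\sum_{k\ge k_0}3\eta_kk^{3/5}\le1$, which is (a). □

### 3.5 Proof of Theorem 1.2

Use Proposition 3.1, so that $D_n=N^{Z'}-X^Z$. Let $D_n'=N^{Z'}-X^{Z'}$, and define $S_n'$ from $D_n'$. Theorem 1.1 applies to these primed quantities.

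We first prove (8). Put $E=dR(y/d)$, so that $\Psi(d,E)=y$. We may assume that $E$ exceeds a constant depending on $\varepsilon$. Fix $\eta>0$ small compared with $\varepsilon$, and then $K\ge1/\eta$ large.

Suppose first that $y\ge Kd$. For every coupling,

$$S_n(d)\le nG_n(d/n)+d+\sqrt n\sup_{t\le d/n}|B_n(t)|.$$

The binomial and Gaussian tail bounds therefore give

$$P\{S_n(d)\ge y\}\le\exp\{-dH((1-2\eta)y/d)\}+C\exp\{-\eta^2y^2/(Cd)\}.$$

By (6), this is at most $Ce^{-(1-3\eta)E}$ when $K$ is large.

Now let $y\le Kd$. Then $2y\le E\le C_Ky$, and $E<k_1$ for large $E$. Below, the $o(\cdot)$ terms refer to $E\to\infty$ and are uniform in $n,d,y$. By Proposition 3.1(d),

$$P\{\kappa>(1-\eta)E\}\le e^{-(1-2\eta)E}. \tag{22}$$

Let $\mathcal O$ be the event that $X^Z$ and $X^{Z'}$ oscillate by at most $E^{19/20}$ on every cell of $T_{h_{\lfloor E\rfloor}}$. These cells have $A_I\le E^{4/5}$, so

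$$P(\mathcal O^c)\le CE\exp(-E^{11/10}/C).$$

Work on $\mathcal O\cap\{\kappa\le(1-\eta)E\}$. Let $T$ be a set $T_h$ witnessing the admissibility of $(\tilde Z,Z')$, with $T=\emptyset$ if $\kappa=0$. Since $N^{Z'}$ is monotone, bounds at the endpoints of one of these cells extend to its interior at a cost $o(y)$. Also $E^{4/5}=o(d)$. Hence (A1), (A2) and (19) show that, for $nt\le d$,

$$|D_n(t)|\le\begin{cases}\sqrt{1-\eta}\,y+o(y)<y,&t\in T,\\ |D_n'(t)|+o(y),&t\notin T.\end{cases} \tag{23}$$

If $y\le d$, then $E=2y$. In this case (8) follows from (22), (23) and Theorem 1.1 with $c$ close to 2.

It remains to treat $d<y\le Kd$. For any integer $k$ with $\kappa\vee k_0\le k\le E$ we have $Z'\in\mathcal C_{k+1}$. Apply (16) to $Z'$ at the level supplied by Lemma 3.4, and bound its first bracket by (15). On $\mathcal O$ this gives

$$S_n'(k^{11/10})\le k/2+o(E). \tag{24}$$

If $\kappa\ge d$, then $[0,d/n]\subset T$, and (23) gives $S_n(d)<y$. If $\kappa<d$, then (24) with $k=\lceil d\rceil$ gives $S_n'(d)\le d/2+o(y)$, and again $S_n(d)<y$. This proves (8). The construction treats both ends alike, so the mirror image follows in the same way.

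For (9) take $w(s)=s^\gamma$ and $m=n$. For (10) take $w(s)=\{s(1-s/n)\}^\gamma$ and $m=n/2$. Let $s_j=\min\{m,(1+\eta)^jd\}$ for $j\ge0$, stopping when $m$ is reached. We may assume $xd^\gamma\ge1$.

The event to be bounded implies that $S_n(s_j)$, or its mirror image, is at least $xw(s_j)/(1+\eta)$ for some $j$. Put $E_j=s_jR(xw(s_j)/s_j)$. By (8) and $R(\lambda\rho)\ge\lambda^2R(\rho)$, the probability is at most

$$C\sum_js_j^Ce^{-(1-3\eta)E_j}.$$

Since $E_j\ge xs_j^\gamma\ge(s_j/d)^\gamma$, this sum is at most $C'd^C\exp\{-(1-4\eta)\min_jE_j\}$. □

### 3.6 Proof of Theorem 1.3

Write $N=nG_n$ and $X(t)=nt+\sqrt nB_n(t)$. In (i) we have $2y\le E_n\le R(y)$, so $y\to\infty$ and $y/n\to0$. By passing to subsequences it suffices to consider three cases. In the last two we use Stirling's formula in the form

$$\log P\{N(d/n)=m\}=-dH(m/d)+o(m),\qquad d\le m=o(n),\ m\to\infty.$$

*Case 1: $y\le d$.* Since $N\ge0$,

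$$P\{D_n(y/n)\ge y\}\ge P\{X(y/n)\le-y\}=e^{-(2+o(1))y}.$$

*Case 2: $y\ge d$ and $y/d\to\rho<\infty$.* Put $t=d/n$. The event $\{X(t)\le-y\}$ gives

$$P\{D_n(t)\ge y\}\ge\exp\{-d(1+\rho)^2/2-o(d)\}.$$

Next let $\psi_+(r)>\rho$ and $v=1+\sqrt{2r}$. Then $H(v+\rho)<r$, and

$$P\{D_n(t)\ge y\}\ge P\{N(t)\ge vd+y\}-P\{X(t)>vd\}\ge e^{-rd}$$

for large $n$. Let $r$ decrease to $\psi_+^{-1}(\rho)$. The smaller of the two rates obtained is $R(\rho)$.

*Case 3: $y/d\to\infty$.* With $t=d/n$ and any $\eta>0$,

$$P\{D_n(t)\ge y\}\ge P\{N(t)\ge(1+\eta)y\}-P\{X(t)>\eta y\}.$$

The first term is at least $\exp\{-(1+\eta+o(1))y\log(y/d)\}$. The second is eventually at most $\exp\{-\eta^2y^2/(3d)\}$, which is negligible. In view of (6), this proves (i).

For (ii), let $s\ge d$ attain the infimum in (7), and put $y=xs^\gamma$. The event $S_n(s)\ge y$ implies $\Delta^*_{n,\nu}(d)\ge x$, and the proof of (i) applies with $s$ in place of $d$. If $s>n$, we are in Case 1.

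Finally let $x\ge d^{1-\gamma}$. Where $xs^{\gamma-1}\le1$, the function minimized in (7) equals $2xs^\gamma$ and is increasing. So the minimizer satisfies $y\ge s$. Cases 2 and 3 use only the point $t=s/n\ge d/n$, and hence apply to $\Delta^{(1)}_{n,\nu}(d)$. □

### 3.7 Proof of Theorem 1.4

For $\rho\ge1$ the result follows from Theorems 1.2 and 1.3, because $R_\nu(d,\rho d^{1-\gamma})=dR_\nu(1,\rho)$. From now on let $\rho<1$.

Take $r>R_0(\rho)$ and $v=1-\sqrt{2r}$, so that $v+\rho<x_-(r)$. For any coupling and $t=d/n$,

$$P\{D_n(t)\ge\rho d\}\ge P\{X(t)\le vd\}-P\{N(t)<(v+\rho)d\}.$$

The first term is $e^{-(r+o(1))d}$. The second is zero or decays at a strictly larger exponential rate. Thus no sequence of couplings has a rate above $R_0(\rho)$.

To approach this rate we need a variant of Lemma 3.3(a).

**Lemma 3.6.** *Let $s_0>0$ be a division point and suppose $E=\mathcal G(g)\le2s_0$. There is $f\ge0$, with unrestricted sum, such that $\mathcal H(f)\le E$ and*

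$$|f(s)-g(s)|\le y_0:=s_0\psi_0(E/s_0)$$

*at all division points $s\ge s_0$.*

**Proof.** Assume $E>0$. Let $\theta$ be a nonzero step function on the cells, constant on $[0,s_0]$ and zero beyond $M$. Let $\mathrm{TV}(\theta)$ be its total variation on $(0,\infty)$. By separation of convex sets and summation by parts, it suffices to find, for each such $\theta$, a vector $f\ge0$ with $\mathcal H(f)\le E$ and

$$\sum_i\theta_i(g_i-f_i)\le y_0\,\mathrm{TV}(\theta).$$

Normalize so that $\sum a_i\theta_i^2=2E$. Then $\sum\theta_i(g_i-a_i)\le\sum a_i\theta_i^2$. Put $v_i=(-\theta_i)_+$ and

$$f_i=a_i\{1+\theta_i+\psi_0(v_i^2/2)\}.$$

Then $f_i\ge0$ and $H(f_i/a_i)\le\theta_i^2/2$. Let $\bar v=\max v_i$, and note that $v_1$ is the common value of the $v_i$ on $[0,s_0]$. Since $\mathrm{TV}(\theta)\ge2\bar v-v_1$, it remains to prove

$$\sum_ia_iv_i\psi_0(v_i^2/2)\le y_0(2\bar v-v_1). \tag{25}$$

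Let $v_0=\sqrt{2E/s_0}$, so that $v_1\le v_0\le2$. The ratio $\psi_0(v^2/2)/(v^2/2)$ is at most $y_0/E$ for $v\le v_0$, and at most $1/2\le3y_0/(2E)$ for all $v$.

If $\bar v\le v_0$, the left side of (25) is at most $y_0\bar v$, which suffices. Otherwise put $\alpha=v_1/v_0\le1$ and $\beta=\bar v/v_0>1$. The left side is then at most

$$y_0v_0\{\alpha^3+\tfrac32\beta(1-\alpha^2)\}\le y_0v_0(2\beta-\alpha).$$

It is enough to check the last inequality at $\beta=1$, where it reads $\alpha^3-\frac32\alpha^2+\alpha\le\frac12$. This polynomial is increasing and equals $1/2$ at $\alpha=1$. □

Suppose that $g$ has sum $M>y_0$. Then $F=\sum f_i$ satisfies $|F-M|\le y_0$. Replace $f$ by $Mf/F$ if $F\ge M$, and by $f+(1-F/M)(a_i)$ if $F<M$. The new vector has sum $M$. Its cost is at most $E$, by convexity and the inequality $\mathcal H(Mf/F)\le(M/F)\mathcal H(f)$. Its partial sum at $s$ has moved by at most

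$$y_0\max\{s/M,\ f(s)/F\}\le y_0. \tag{26}$$

Fix $0<r<R_0(\rho)$. Choose $0<\eta<r$ with $\psi_0(r)+2\eta<\rho$, and $K$ with $K^\gamma\rho\ge5$. Let $t_0$ be the last grid point not exceeding $d/n$, so that $nt_0\sim d$. At the stages $\eta d\le k\le rd$, replace (A1) by the following condition.

**(A1′)** At grid points $t\ge t_0$ of $T_h$, the error $|N^{z'}(t)-X^z(t)|$ is at most $3d$. If also $nt\le2Kd$, it is at most $(\psi_0(r)+\eta)d$.

Lemma 3.5 remains true for large $n$. For the partners of $z=w$, use Lemma 3.6 in the left end interval, with $s_0\sim d$ the image of $t_0$, and then adjust the sum as above. Here $E\le rd\le2s_0$ and $M/d\to\infty$, so (26) is $o(d)$ for $s=O(d)$. For the partners of $z'=w$, use the bound $E/3$ in Lemma 3.3(b) together with $r/3\le\psi_0(r)$. The rest of that proof is unchanged. Proposition 3.1 therefore holds with the modified notion of admissibility.

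Define $\mathcal O$ with $E=2d$, and work on $\mathcal O\cap\{\kappa\le rd\}$. The complement of this event has probability at most $e^{-(r+o(1))d}$.

Consider first $d\le nt\le Kd$. If $\kappa\ge\eta d$, then $t\in T$, and (A1′) gives $|D_n(t)|<\rho d$. If $\kappa<\eta d$, then (A1), (A2) and (24) with $k=\lceil\eta d\rceil$ give $|D_n(t)|\le\eta d/2+o(d)<\rho d$.

For $nt\ge Kd$ we have $|D_n(t)|\le\max\{3d,|D_n'(t)|\}+o(d)$, while the threshold $\rho d^{1-\gamma}(nt)^\gamma$ is at least $5d$. An exceedance thus forces $|D_n'(t)|$ to reach four fifths of the threshold. By (3), with $c=1$ and $Kd$ in place of $d$, this has probability at most $Cd^Ce^{-4d}$.

These couplings therefore have rate at least $r$. Letting $r$ increase to $R_0(\rho)$ completes the proof. □

## 4 Proofs of Propositions 2.1 and 2.2

### 4.1 Proof of Proposition 2.1

Let $J=\lceil\log_2n\rceil$, and let $I$ be a dyadic interval of length $2^{-J}$, so that $A_I\le1$. Bisect its $J$ ancestors. Let $L_1,\dots,L_k$ be the members of the resulting partition to the left of $I$.

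From $y_I\le X(I)+V_I^2/4$ and the definition of $y_I$ we get $y_I+(-X(I))_+\le(1+|V_I|/2)^2$. Hence (13) gives

$$\sup_{t\in I}D_n(t)\le J+\tfrac14\sum_{i=1}^kV_{L_i}^2+(1+|V_I|/2)^2+\sup_u(-B_I(u)).$$

We take exponential moments of order $3/2$. By convexity and the domination of covariances, we may replace the variables $V$ by independent standard normal ones. Each $L_i$ then contributes a factor 2, and the term in $V_I$ contributes at most $4e^6$.

The last term is independent of the others and has tail $e^{-2x^2}$. It contributes at most $1+\frac32\sqrt{\pi/2}\,e^{9/32}<3.5$.

The sum of $2^k$ over all $I$ is $3^J$, and $\log_2(3e^{3/2})<15/4$. Treating $-D_n$ in the same way, we obtain

$$\mathbb E\exp\big(\tfrac32\sup_t|D_n(t)|\big)\le28e^6(3e^{3/2})^J\le84e^{15/2}n^{15/4}\le e^{12}n^{15/4}.$$

Markov's inequality gives (12). □

### 4.2 Proof of Proposition 2.2

We claim that $R_\nu(1,x)\sim x\log x$ as $x\to\infty$. The choice $s=1$ in (7) gives the upper bound. If $s^\gamma\ge\log x$, then $sR(xs^{\gamma-1})\ge2x\log x$. For the remaining $s\ge1$, (6) gives $sR(xs^{\gamma-1})\sim s^\gamma x\log x$ uniformly. This proves the claim.

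For $\lambda<1$, integrate (9) with $d=1$ and $\varepsilon<1-\lambda$. For $\lambda>1$, apply Theorem 1.3(ii) with $d=1$ and $x=\sqrt n$. The expectation is then at least $\exp\{(\lambda-1-o(1))x\log x\}$, which tends to infinity. □
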